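# Size vs. Strength of Relaxations for the Minimum Routing Cost Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider relaxations of the Minimum Routing Cost Tree problem whose constraints do not depend on the edge lengths. Up to a constant factor in the exponent, we determine the worst-case size needed for an integrality gap of at most $1+\varepsilon$ on $n$ vertices. It is $(2\varepsilon n)^{\Theta(1/\varepsilon)}$ for $1/n\le\varepsilon\le 1$, and $2^{\Theta(n)}$ for $0\le\varepsilon\le 1/n$. The answer is the same for linear and for semidefinite programs. Thus, for a large fixed $p$, the best gap at size $n^p$ is $1+\Theta(1/p)$, whereas the known path formulation has worst-case gap 2. Assuming the Gap Exponential Time Hypothesis, we also show that the exponent of the known $n^{O(1/\varepsilon)}$-time approximation scheme has the optimal order, even on unweighted graphs.

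## 1 Introduction

A Linear Program with exponentially many constraints can often be replaced by a compact one with the same value. Martin [16] and Carr and Lancia [3] showed how to do this when the separation problem is itself a small Linear Program. The first example in [3] is the Minimum Routing Cost Tree (MRCT) problem, which asks for a spanning tree minimizing the sum of the distances between all pairs of vertices. There the method is applied to the path formulation of Fischetti, Lancia and Serafini [7].

The method preserves a given bound, but it does not say how good that bound is, or what a larger formulation could achieve. In this work we ask for the best bound available for the MRCT at each size, from polynomial to exponential.

The problem is NP-hard (Johnson, Lenstra and Rinnooy Kan [11]). Wong [21] gave a 2-approximation, and Wu, Lancia, Bafna, Chao, Ravi and Tang [22] gave a $(1+\varepsilon)$-approximation in time $n^{O(1/\varepsilon)}$. We know of no earlier lower bound on the size of its approximate relaxations, and of no result excluding a running time $g(\varepsilon)n^{O(1)}$ for arbitrary $g$. The closest precedent is the matching polytope. Its trade-off between size and strength was found for Linear Programs by Sinha [20], following Rothvoss [18].

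We determine the trade-off for the MRCT, up to a constant factor in the exponent, for relaxations that do not depend on the lengths. The upper bound applies compact separation to the trees used in [22]. Our main contribution is the matching lower bound, which also holds for semidefinite programs. The same instances show that, under the Gap Exponential Time Hypothesis, every algorithm needs time $n^{\Omega(1/\varepsilon)}$ for small fixed $\varepsilon$.

The idea is as follows. If a tree gathers a constant fraction of its vertices into $k$ equal branches, then pairs within a branch do not travel to the root. This saves a fraction of order $1/k$ of the cost. We build instances in which a relaxation accurate enough to see this saving must refute about $k\log(n/k)$ parity equations.

## 2 Size and Strength

Let $G=(V,E)$ be a connected graph on $n$ vertices. For a spanning tree $T$, the *load* $\ell_e(T)$ is the number of pairs of vertices whose path in $T$ uses $e$. Given lengths $d\ge 0$, the routing cost of $T$ is $d\cdot\ell(T)$. We denote its minimum by $\mathrm{OPT}(d)$.

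A *relaxation* is a convex set $Q\subseteq\mathbb R^E$ containing all the vectors $\ell(T)$. It may depend on $G$, but not on $d$. It has *gap* at most $\rho$ if

$$d\cdot \ell\ \ge\ \mathrm{OPT}(d)/\rho\qquad\text{for all }\ell\in Q,\ d\ge 0.\tag{1}$$

The relaxation is *linear of size $r$* if it is an affine image of a polyhedron defined by $r$ inequalities and any number of equations. It is *semidefinite of size $r$* if the inequalities are replaced by one linear matrix inequality of order $r$. Linear relaxations are the diagonal case.

Logarithms are in base 2. For $0\le\varepsilon\le 1$, with $1/0=\infty$, let

$$\kappa=\min\{n,\lceil 1/\varepsilon\rceil\},\qquad \Phi=\kappa\log(2n/\kappa).$$

By concavity in $\kappa$, we have $\Phi\ge\log 2n$.

**Theorem 1** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $0\le\varepsilon\le1$:*

*(i) every connected graph on $n$ vertices has a linear relaxation with gap at most $1+\varepsilon$ and size at most $2^{C\Phi}$;*

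*(ii) every linear or semidefinite relaxation for the complete graph $K_n$ with gap at most $1+\varepsilon$ has size at least $2^{c\Phi}$.*

We prove (i) in Section 3.2 and (ii) in Section 3.4. The rest of this section provides two general tools. The first is the factorization theorem of Yannakakis [23], in its semidefinite form (see [9, 1]).

**Factorization:** Let $Q$ have size $r$. Let $\ell_a$ be finitely many points of $Q$, and let $\varphi_b$ be finitely many affine functions that are nonnegative on $Q$. Then there are positive semidefinite (psd) matrices $X(a),Y(b)$ of order $r+1$ with $\varphi_b(\ell_a)=\operatorname{tr}(X(a)Y(b))$.

The second tool converts a bound on degree into a bound on the order of these matrices. Such results go back to [4, 13, 12]. Fully exponential linear and semidefinite bounds were recently obtained in [6], for stable set and knapsack polytopes among others. We claim no novelty for the next lemma, and include a proof of the form that we need.

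Functions on $\{-1,1\}^m$ are identified with multilinear polynomials, and $z^S=\prod_{v\in S}z_v$. A *pseudo-expectation of degree $2\tau$* is a linear functional $\tilde E$ on the functions of degree at most $2\tau$ such that $\tilde E1=1$, and $\tilde Ep^2\ge0$ whenever $\deg p\le\tau$.

Let $q\ge2$ be a power of two, and let $\Sigma$ be the vector space over $\mathbb F_2$ with $q$ elements. For $a\in\Sigma^m$ and $b\in(\Sigma\setminus\{0\})^m$, let $\chi(a,b)$ be the vector with coordinates $(-1)^{a_v\cdot b_v}$.

**Lemma 1** *Let $f$ have degree at most $2\tau$, and let $\tilde Ef=-1$ for a pseudo-expectation of degree $2\tau$. Suppose that $f(\chi(a,b))=\operatorname{tr}(X(a)Y(b))$ for all $a,b$, with psd matrices of order $r$. Then*

$$r\cdot\max f\ \ge\ 6^{-m}(q-1)^{\tau/4}.$$

**Proof** Write $\|\cdot\|$ for the Frobenius norm, and let $L=(q-1)^{1/4}$.

*(scaling:)* We first rescale, in the spirit of [2]. After restricting to the span of the ranges of the $X(a)$, their convex hull contains a positive definite matrix. Take one of maximum determinant. Change basis so that it becomes $I$, applying the dual change to the $Y(b)$.

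Differentiating the determinant at $I$ in the direction $X(a)-I$ gives $\operatorname{tr}X(a)\le r$. Also, $\operatorname{tr}Y(b)$ is a convex combination of values of $f$. Hence $\|X(a)\|\le r$ and $\|Y(b)\|\le\max f$.

*(one coordinate:)* Let $X$ be any psd-valued function on $\Sigma$, and let $\beta\in\Sigma\setminus\{0\}$. With $\alpha$ uniform in $\Sigma$, put

$$\bar X=\mathbb E_\alpha X(\alpha),\qquad F_\beta=\mathbb E_\alpha(-1)^{\alpha\cdot\beta}X(\alpha).$$

For $z=\pm1$, the average of $X$ over $\{\alpha:(-1)^{\alpha\cdot\beta}=z\}$ is the psd matrix $\bar X+zF_\beta$. Define symmetric matrices $G_0,G_1$ by $G_0\pm G_1=(\bar X\pm F_\beta)^{1/2}$. Then

$$G_0^2+G_1^2=\bar X,\qquad G_0G_1+G_1G_0=F_\beta.$$

We bound $G_1$ as in the proof of the Powers–Størmer inequality. Let $u$ be a unit eigenvector of $G_1$ with eigenvalue $\lambda$. Since $G_0\pm G_1$ are psd, $u^TG_0u\ge|\lambda|$, and so $|u^TF_\beta u|\ge2\lambda^2$. Squaring and summing over an orthonormal eigenbasis gives $\|G_1^2\|\le\|F_\beta\|/2$.

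Let $X'(\beta)=[G_0\ \ LG_1]^T[G_0\ \ LG_1]$. This is a psd matrix with blocks $X'_{ij}=L^{i+j}G_iG_j$, and

$$\bar X+zF_\beta=\sum_{i,j\in\{0,1\}}(z/L)^{i+j}X'_{ij}.\tag{2}$$

Moreover, $\|X'(\beta)\|=\|G_0^2+L^2G_1^2\|\le\|\bar X\|+L^2\|F_\beta\|/2$. By Parseval's identity, both $\|\bar X\|^2$ and $\sum_{\beta\neq0}\|F_\beta\|^2$ are at most $\mathbb E_\alpha\|X(\alpha)\|^2$. Since $L^4=q-1$, the triangle inequality gives

$$\big(\mathbb E_{\beta\ne0}\|X'(\beta)\|^2\big)^{1/2}\le\tfrac32\big(\mathbb E_\alpha\|X(\alpha)\|^2\big)^{1/2}.\tag{3}$$

*(all coordinates:)* Apply this step to coordinates $1,\dots,m$ in turn. Step $v$ replaces the argument $a_v$ by $b_v$, with the other arguments held fixed. We obtain psd matrices $X^*(b)$ with blocks indexed by pairs $S,S'\subseteq\{1,\dots,m\}$. By (3), we can fix $b$ with $\|X^*(b)\|\le(3/2)^mr$.

Average the factorization of $f$ over $\{a:\chi(a,b)=z\}$. By (2) and linearity,

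$$f(z)=\sum_{S,S'}L^{-|S|-|S'|}\,W_{SS'}\,z^Sz^{S'},\qquad W_{SS'}=\operatorname{tr}\big(X^*_{SS'}(b)Y(b)\big).\tag{4}$$

The matrix $W$ is psd, and its entries have absolute value at most $(3/2)^mr\max f$.

Extend $\tilde E$ by zero on the monomials of degree above $2\tau$. Then $|\tilde Ez^S|\le1$ for every $S$. For $|S|\le2\tau$ this follows by splitting $S$ into $S_1,S_2$ of size at most $\tau$ and squaring $z^{S_1}\pm z^{S_2}$.

The terms of (4) with $|S|,|S'|\le\tau$ form a sum of squares of polynomials of degree at most $\tau$, so $\tilde E$ is nonnegative on their sum. There are at most $4^m$ other terms. Therefore

$$-1=\tilde Ef\ge-4^mL^{-\tau}(3/2)^mr\max f.\qquad\diamond$$

## 3 Formulations and Instances

### 3.1 The Path Formulation

For a pair $h$ of vertices, let $\mathcal P^h$ be the set of simple paths joining them. The relaxation of [7, 3] has a variable $x_P\ge0$ for each path $P$. The variable of a one-edge path also serves as the variable of that edge. Writing $d_P$ for the length of $P$, the relaxation is

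$$\text{(PF)}\qquad\min\sum_Pd_Px_P$$

subject to

$$\sum_{P\in\mathcal P^h}x_P\ge1\qquad\text{for all }h,\tag{5}$$

$$\sum_{P\in\mathcal P^h:\,e\in P}x_P\le x_e\qquad e\in E,\ h\ne e,\tag{6}$$

$$\sum_{e\in E}x_e=n-1.\tag{7}$$

Setting $\ell_e=\sum_{P\ni e}x_P$ makes it a relaxation in the sense of Section 2.

**Theorem 2** *The gap of (PF) is at most 2. No smaller constant holds for all graphs, even if $(x_e)_{e\in E}$ is required to lie in the spanning tree polytope.*

**Proof** By (5), the value of (PF) is at least the sum $\Lambda$ of all distances in $G$. A shortest path tree rooted at $u$ costs at most $(n-1)\sum_v\operatorname{dist}(u,v)$. Averaging over $u$ gives $\mathrm{OPT}\le2\Lambda$, as in [21].

For the converse, take a complete graph on $p\ge3$ *centers*, and subdivide each edge into $L\ge2$ edges of length 1. Attach $M$ pendant vertices to each center by edges of length 0.

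Let $x$ be the average of the integer solutions given by all spanning trees. A spanning tree omits at most one of the $L$ edges of each subdivision, and each of them is omitted equally often. Hence $x_e\ge1-1/L$ on these edges.

Now reroute every pair of pendant vertices with different centers. Put weight $1-1/L$ on the direct path, and weight $1/L$ on a path through a third center. This preserves (5)–(7) and changes no edge variable. Each such pair costs $L+1$. For fixed $p$ and $L$, the value of (PF) is therefore at most $\binom p2M^2(L+1)+O(M)$.

In a spanning tree, at most $p-1$ pairs of centers are at distance $L$, and the others are at distance at least $2L$. So $\mathrm{OPT}\ge(p-1)^2M^2L$. Letting first $M$ and then $p,L$ grow, the ratio tends to 2. $\diamond$

### 3.2 The Star Formulation

A *$k$-star* is a spanning tree with at most $k$ internal vertices. The *metric closure* of $(G,d)$ is the complete graph on $V$ with shortest path distances as lengths. We use two results of Wu et al. [22].

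1. Any spanning tree of the metric closure can be turned, in polynomial time, into a spanning tree of $G$ of no greater routing cost.
2. The metric closure has a $k$-star of routing cost at most $\frac{k+3}{k+1}\mathrm{OPT}(d)$.

**Proof of Theorem 1(i)** Let $k=\min\{n,2\kappa\}$ and $\rho=1+\varepsilon$. Let $\mathrm{STAR}(d)$ be the least cost of a $k$-star in the metric closure. Then

$$\mathrm{OPT}(d)\le\mathrm{STAR}(d)\le\rho\,\mathrm{OPT}(d).\tag{8}$$

For the second inequality, note that either $k=n$ and every tree is a $k$-star, or $k\ge2/\varepsilon$.

Define

$$Q=\{\ell:\ d\cdot\ell\ge\mathrm{STAR}(d)/\rho\ \text{ for all }d\ge0\}.$$

By (8), $Q$ is a relaxation with gap at most $\rho$. Following [16, 3], we write its separation problem as a Linear Program and then dualize.

A *profile* $\pi$ consists of a set $H$ of $k$ vertices and positive integers $m_h$, $h\in H$, with sum $n$. A tree with this profile consists of a tree on $H$, together with $m_h-1$ leaves from $V\setminus H$ attached to each $h$. Every $k$-star has a profile.

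For a given profile, the two parts can be optimized separately. Every leaf edge has load $n-1$, so attaching the leaves is a transportation problem. An edge separating $S\subset H$ from $H\setminus S$ has load $m(S)(n-m(S))$, where $m(S)=\sum_{h\in S}m_h$. The tree on $H$ can thus be found by dynamic programming over subsets.

For a given point $\ell^*$, consider

$$\text{(SEP)}\qquad\min\ d\cdot\ell^*-\theta$$

subject to $d\ge0$, to

$$D_{uu}\le0,\qquad D_{uv}\le D_{uw}+d_{wv}\qquad u\in V,\ \{w,v\}\in E,\tag{9}$$

and, for each profile $\pi$ and each $h\in H$, to

$$\alpha^\pi_v+\beta^\pi_h\le D_{hv}\qquad v\in V\setminus H,\tag{10}$$

$$F^\pi(\{h\},h)\le0,\tag{11}$$

$$F^\pi(S,h)\le F^\pi(S\setminus S',h)+F^\pi(S',h')+m(S')\big(n-m(S')\big)D_{hh'},\tag{12}$$

$$\rho\,\theta\le F^\pi(H,h)+(n-1)\Big(\sum_{v\notin H}\alpha^\pi_v+\sum_{h'\in H}(m_{h'}-1)\beta^\pi_{h'}\Big).\tag{13}$$

Here (12) ranges over $h\in S\subseteq H$ and $h'\in S'\subseteq S\setminus\{h\}$.

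Fix $d\ge0$. By (9), each $D_{uv}$ is at most the distance from $u$ to $v$. By induction on (11) and (12), $F^\pi(S,h)$ is at most the least cost of a subtree on $S$ rooted at $h$. By (10) and duality, the bracket in (13) is at most the optimal transportation cost. All these bounds are attained simultaneously. Hence $(d,\theta)$ extends to a feasible solution exactly when $\theta\le\mathrm{STAR}(d)/\rho$.

Thus $\ell^*\in Q$ if and only if the objective of (SEP) is nonnegative on its feasible cone. By Farkas' lemma, this holds exactly when the objective is a nonnegative combination of the constraints. That condition is linear in $\ell^*$ and the multipliers, and has one inequality for each constraint of (SEP).

There are at most $\binom nk^2$ profiles. The size is therefore at most $(en/k)^{2k}\,3^k\,n^{O(1)}=2^{O(\Phi)}$. $\diamond$

### 3.3 The Hard Instances

We now encode constraint satisfaction problems in the lengths. The graph has the shape of the NP-hardness reduction from exact cover in [11]. Checking consistency with complementary halves of a set goes back to Lund and Yannakakis [14]. Grouping the constraints into $k$ bundles follows a standard device of parameterized complexity (see [17]).

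Fix $N$ triples, each consisting of three distinct variables with values in $\Sigma$. Assume that every variable lies in at least one and at most $B$ triples. A choice $R$ of *relations* specifies a set $R_i\subseteq\Sigma^3$ for each triple $i$. For an assignment $a$, let $\mathrm{viol}_R(a)$ be the number of triples with $a|_i\notin R_i$.

**Lemma 2** *Let $N=kt$ with $k,t$ positive integers, and let $n\ge12k\max\{q^{3t},6qt\}$. There are numbers $A,\mu>0$ with $\mu N\le A$, and a spanning tree $T_a$ of $K_n$ for each assignment $a$, with the following property. For each $R$ there are lengths $d^R$ such that:*

*(a) $d^R\cdot\ell(T_a)=A+\mu\,\mathrm{viol}_R(a)$ for all $a$, and all edges of $T_a$ have length 1 if $\mathrm{viol}_R(a)=0$;*

*(b) if $\delta>0$ and $\mathrm{viol}_R(a)\ge\delta N$ for all $a$, then*

$$\mathrm{OPT}(d^R)\ge\Big(1+\frac{\delta}{10^5Bk}\Big)A.$$

*Both $A$ and $d^R$ can be computed in time polynomial in $n$.*

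**Proof** *(clients and pieces:)* Let $M=\lfloor n/(72qN)\rfloor\ge1$ and $s=6qM$. For each occurrence $(i,v)$ of a variable $v$ in a triple $i$, create a *block* of $2qM$ *clients*, identified with $\Sigma\times\mathbb F_2\times\{1,\dots,M\}$. The set $U$ of all clients satisfies

$$n/24\le|U|=Ns\le n/12.\tag{14}$$

For $\alpha\in\Sigma$, let $Z_\alpha$ be the half of a block consisting of the points $(u,w,j)$ with $\alpha\cdot u=w$. If $\alpha\ne\alpha'$, then $|Z_\alpha\cap Z_{\alpha'}|=|Z_\alpha\setminus Z_{\alpha'}|=s/12$.

Order the occurrences of each variable cyclically. For a triple $i$ and $\sigma\in\Sigma^3$, define the *piece* $S(i,\sigma)$ as follows. For each variable $v$ of $i$, it contains $Z_{\sigma_v}$ in the block of $(i,v)$, and the complement of $Z_{\sigma_v}$ in the block of the next occurrence of $v$. Each piece has $s$ clients, and we have:

- (P1) For each assignment $a$, the $N$ pieces $S(i,a|_i)$ partition $U$.
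- (P2) Two pieces of the same triple share at least $s/12$ clients.
- (P3) If $(i',v)$ follows $(i,v)$ and $\sigma_v\ne\sigma'_v$, then $S(i,\sigma)$ and $S(i',\sigma')$ share at least $s/12$ clients.

Call $S(i,\sigma)$ *allowed* if $\sigma\in R_i$.

*(lengths:)* Split the triples into $k$ groups of $t$. Create one *hub* for each group and each assignment to the variables of that group. A hub determines $t$ pieces, which are disjoint by (P1). There are at most $kq^{3t}\le n/12$ hubs. Add a root $o$, and enough *spare* vertices to reach $n$ vertices in total.

The edges from $o$ to the hubs and to the spare vertices have length 1. The edge from a hub to a client in one of its pieces has length 1 if that piece is allowed, and length 2 otherwise. All remaining edges have length $n^2$.

Root any spanning tree $T$ at $o$. Let $\operatorname{dep}(v)$ be the distance from $o$ to $v$ in $T$, and let $u\wedge v$ be the lowest common ancestor of $u$ and $v$. An edge with $j$ vertices below it has load $nj-j^2$, so

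$$d^R\cdot\ell(T)=n\sum_v\operatorname{dep}(v)-\sum_{(u,v)\in V\times V}\operatorname{dep}(u\wedge v).\tag{15}$$

Let $\operatorname{base}(v)$ be 0 for the root, 2 for a client, and 1 otherwise. Put

$$A_0=n\sum_v\operatorname{base}(v)-(n-1+2|U|)=(n-1)^2+(n-2)|U|,$$

and let $A=A_0-tNs^2$ and $\mu=s(n-1)$.

*(part (a):)* In $T_a$, join all hubs and spare vertices to $o$. Attach the clients, according to (P1), to the $k$ hubs that agree with $a$.

Suppose first that every edge of $T_a$ has length 1. Each of the $k$ hubs has $ts$ children, so the second sum in (15) is $n-1+2|U|+k(ts)^2$. The cost is then $A$. In particular $(n-1)^2\le A\le 2n^2$, and so $\mu N=|U|(n-1)\le A$.

Each violated relation lengthens $s$ leaf edges by 1, which adds $\mu$ to the cost. This proves (a).

*(a packing bound:)* From now on, assume the hypothesis of (b). We claim that if $C_1,C_2,\dots$ are disjoint sets, each contained in an allowed piece, then

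$$\sum_j|C_j|^2\le\Big(1-\frac{\delta}{72B}\Big)Ns^2.\tag{16}$$

Fix an allowed piece containing each $C_j$, and call $C_j$ *large* if $|C_j|>23s/24$. The pieces of two large sets share fewer than $s/12$ clients, because each common client is missing from at least one of the two sets. By (P2), each triple has at most one large set. Let $g$ be the number of triples with none.

Consider a variable lying in none of these $g$ triples. By (P3), the pieces of the large sets at its occurrences all give it the same value. Assign it this value, and assign the other variables arbitrarily. There are at most $3g$ of these other variables, and a relation can be violated only if it involves one of them. Hence $3Bg\ge\delta N$.

Finally, $\sum_j|C_j|^2$ is the sum, over all clients, of the size of the set containing the client (zero if there is none). At least $gs$ clients lie in no large set. The sum is therefore at most $Ns^2-gs^2/24$, which gives (16).

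*(part (b):)* A tree with an edge of length $n^2$ costs at least $n^2(n-1)\ge2A$. Let $T$ be any other tree. Its spare vertices are leaves attached to $o$.

Call the following vertices *regular*: the root, its children, and the clients joined to a child of the root by an edge of length 1. A regular vertex has $\operatorname{dep}(v)=\operatorname{base}(v)$. An irregular vertex has $\operatorname{dep}(v)\ge3$, so

$$\operatorname{dep}(v)-\operatorname{base}(v)\ge\operatorname{dep}(v)/3.$$

The branch of $T$ containing an irregular $v$ consists of hubs and clients, so it has at most $n/6$ vertices. The ordered pairs involving $v$ therefore contribute at most

$$(n/3)\operatorname{dep}(v)\le n\big(\operatorname{dep}(v)-\operatorname{base}(v)\big)$$

to the second sum in (15). The extra depth of $v$ in the first sum pays for all of them.

For a regular hub $h$, let $C_h$ be the set of its regular children. The regular pairs contribute $(1+|C_h|)^2$ for each regular hub, plus 1 for each regular client and each spare vertex. This is at most $n-1+2|U|+\sum_h|C_h|^2$. Hence

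$$d^R\cdot\ell(T)\ge A_0-\sum_h|C_h|^2.$$

Split each $C_h$ into sets $C_{h,1},\dots,C_{h,t}$ according to the pieces of $h$. The nonempty ones lie in allowed pieces. By the Cauchy–Schwarz inequality and (16),

$$\sum_h|C_h|^2\le t\sum_{h,j}|C_{h,j}|^2\le\Big(1-\frac{\delta}{72B}\Big)tNs^2.$$

By (14), $tNs^2=|U|^2/k\ge n^2/(576k)\ge A/(1152k)$. Since $72\cdot1152<10^5$, part (b) follows. $\diamond$

### 3.4 The Lower Bound

We apply Lemma 2 to parity equations, using the following theorem of Grigoriev [10] and Schoenebeck [19].

**Random parity systems:** There are an integer $\Delta\ge1$ and a constant $\gamma_0>0$ with the following property. Draw $\Delta m$ independent uniform equations $z_uz_vz_w=\pm1$, each on three distinct variables out of $m$. With probability tending to 1, both of these hold:

- every $z\in\{-1,1\}^m$ violates at least 45% of the equations;
- some pseudo-expectation of degree at least $\gamma_0m$ gives each left-hand side the value of its right-hand side.

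We need a prescribed number $N$ of equations, and boundedly many occurrences of each variable. For large $N$, take $m=\lceil N/(0.9\Delta)\rceil$ and $B=180\Delta$. In expectation, at most $9\Delta$ other equations share a variable with a given one. So a given equation contains a variable with more than $B$ occurrences with probability at most $1/20$. With probability at least $1/2$, at most a tenth of the equations do so.

Keep exactly $N$ of the other equations, and discard the unused variables. For large $N$, at most a fifth of the equations have been deleted. We obtain $N$ equations in at most $3N$ variables, each occurring at most $B$ times. The number $\nu(z)$ of violated equations is a cubic polynomial, and

$$\nu(z)\ge N/4\ \text{ for all }z,\qquad\tilde E\nu=0.\tag{17}$$

Here $\tilde E$ has degree $2\tau$ with $\tau\ge\gamma N$, for an absolute constant $\gamma>0$.

**Proof of Theorem 1(ii)** Let $Q$ have size $r$ and gap at most $1+\varepsilon$. Fix a power of two $q\ge4$ with $(q-1)^{\gamma/4}\ge2\cdot6^3$, and put

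$$c_0=\min\Big\{\frac1{12q^3},\ \frac1{24\cdot10^5B}\Big\},\qquad k=\lfloor c_0\kappa\rfloor.$$

*(case $k\ge1$:)* Let $t$ be the largest integer with $12kq^{3t}\le n$. Then $t\ge1$, and $q^{3(t+1)}>n/(12k)\ge2n/\kappa$. Since also $k\ge c_0\kappa/2$, we have $N:=kt=\Omega(\Phi)$. In particular, $N$ is large when $n$ is.

Take a system of $N$ equations satisfying (17). Lemma 2 applies to its triples, because $q^{3t}\ge6qt$.

Let $b$ assign a nonzero element of $\Sigma$ to each variable. Let $R(b)$ be the relations stating that $\chi(a,b)$ satisfies the respective equations. Then $\mathrm{viol}_{R(b)}(a)=\nu(\chi(a,b))\ge N/4$. By Lemma 2(b),

$$\mathrm{OPT}(d^{R(b)})\ge(1+\eta)A,\qquad\eta=\frac1{4\cdot10^5Bk}.$$

Since $\varepsilon\kappa\le2$, we have $\varepsilon k\le2c_0$, and so $\varepsilon\le\eta/3$. Thus $(1+\eta)/(1+\varepsilon)\ge1+\eta/2$. By (1), the affine functions

$$\varphi_b(\ell)=\frac2{\eta A}\big(d^{R(b)}\cdot\ell-A\big)-1$$

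are nonnegative on $Q$. By Lemma 2(a),

$$\varphi_b(\ell(T_a))=f(\chi(a,b)),\qquad f=\frac{2\mu}{\eta A}\,\nu-1.$$

We have $\tilde Ef=-1$ by (17), and $\max f\le2/\eta$ because $\mu N\le A$. Factorization and Lemma 1 give

$$(r+1)\,\frac2\eta\ \ge\ 6^{-3N}(q-1)^{\gamma N/4}\ \ge\ 2^N.$$

As $1/\eta=O(N)$, it follows that $r\ge2^{N/2}=2^{\Omega(\Phi)}$ for large $n$.

*(case $k=0$:)* Now $\kappa$ is bounded, so $\Phi=O(\log n)$, and it suffices to show that $r\ge n-3$. Taking unit vectors for $d$ in (1) shows that each $\ell_e$ is nonnegative on $Q$.

For $j=3,\dots,n$, let $T_j$ be the star centered at vertex 1, with the edge $\{1,j\}$ replaced by $\{2,j\}$. The values $\ell_{\{2,i\}}(T_j)$ form a diagonal matrix of order $n-2$ with positive diagonal.

In a factorization of this matrix, the ranges of $X(j)$ and $Y(i)$ are orthogonal exactly when $i\ne j$. We can therefore choose vectors $u_j,v_i$ in these ranges with $u_j\cdot v_i\ne0$ exactly when $i=j$. The $u_j$ are linearly independent, so $r+1\ge n-2$. $\diamond$

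### 3.5 Running Time

Theorem 1 does not cover relaxations built from the lengths. Nor does it bound the time needed to solve a large relaxation by separation. Under standard hypotheses, Lemma 2 limits these approaches too.

We use the Gap Exponential Time Hypothesis (Gap-ETH) [5, 15] in its bounded-occurrence form. Consider formulas with $N$ clauses, each on three distinct variables. The hypothesis asserts that there are constants $B,\delta,c_1>0$ such that, with each variable in at most $B$ clauses, no algorithm running in time $O(2^{c_1N})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses.

**Theorem 3** *Consider the MRCT on connected graphs with all edge lengths equal to 1.*

*(i) Assuming Gap-ETH, there is $c>0$ such that, for each sufficiently small fixed $\varepsilon>0$, no $(1+\varepsilon)$-approximation runs in time $O(n^{c/\varepsilon})$.*

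*(ii) Assuming $\mathrm{FPT}\ne\mathrm W[1]$, no approximation scheme runs in time $g(\varepsilon)n^{O(1)}$ with $g$ computable.*

**Proof** In Lemma 2, keep only the edges of length 1. If the relations are satisfiable, this graph has a spanning tree of cost $A$. Under the hypothesis of (b), it is either disconnected or all its spanning trees obey the bound in (b). A $(1+\varepsilon)$-approximation therefore separates the two cases whenever $\varepsilon<\delta/(10^5Bk)$.

(i) Let $k$ be the largest integer with $\varepsilon<\delta/(2\cdot10^5Bk)$, so that $k=\Theta(1/\varepsilon)$. Given a large formula, add fewer than $k$ clauses on new variables so that $N=kt$. This at most halves $\delta$.

Apply Lemma 2 with $q=2$, with the clauses as relations, and with $n=12k\cdot8^t$. The construction and the approximation together take time

$$n^{c/\varepsilon+O(1)}=O\big(2^{(3N/k)(c/\varepsilon+O(1))}\big).$$

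This contradicts Gap-ETH when $c$ and $\varepsilon$ are small enough.

(ii) Suppose that we must decide whether a graph has a clique of size $p\ge3$. Pad the graph with isolated vertices so that its vertex set is $\Sigma$, with $q\ge4$. Take $p$ variables and all $N=\binom p3$ triples, and let each relation consist of the ordered triangles of the graph. The relations are satisfiable exactly when the clique exists.

Lemma 2 applies with $t=1$, $k=B=N$, $\delta=1/N$ and $n=12Nq^3$. The accuracy required depends only on $p$. Such a scheme would therefore make the W[1]-hard clique problem fixed-parameter tractable. $\diamond$

## 4 Conclusions

We have determined, up to a constant factor in the exponent, how large a length-independent relaxation of the MRCT must be for every gap between 1 and 2. The worst-case gap of the path formulation can be reduced from 2 to any constant above 1 at polynomial size. However, the degree of the polynomial must grow like $1/\varepsilon$, and no single polynomial size gives a gap tending to 1. Semidefinite constraints do not change this. Under Gap-ETH, separation algorithms cannot improve the order of the exponent either.

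Our constants $c$ and $C$ are far apart. We do not know whether the best gap at size $n^p$ has the form $1+(c^*+o(1))/p$, nor whether $c^*$ would be the same for linear and semidefinite programs. Our instances are also far from planar, and the trade-off for planar graphs may be different.
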